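# Factorial exponents in fault detection and localization for parameterized switched linear systems

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask how many samples are needed to detect and locate a fault of size $\varepsilon$ that changes at most $s$ entries of an affinely parameterized linear system. The system is stable and globally identifiable, its inputs are bounded and may be adaptive, and its outputs are measured in Gaussian noise. Up to a constant that depends on the system, $\varepsilon^{-2\ell}$ samples suffice for an exponent $\ell$ that depends only on $s$. We determine the worst case. Over minimal systems, it is $\ell=s^{(1+o(1))s}$ for detection and $\ell=s^{(2+o(1))s}$ for localization. If minimality is dropped and identifiability holds over the complex numbers, the worst detection exponent is exactly $s!$, and a single-input single-output system attains it. Identifiability is therefore far from enough to extend the $\varepsilon^{-2}$ guarantees known for full state measurement.

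**Key Words:** System Identification, Fault Localization, Sample Complexity, Łojasiewicz Exponent.

## 1 Introduction

A monitor for a large network usually knows the nominal model, reads a few sensors, and expects that only a few components will fail together. It should notice a fault while the fault is still small. It is therefore important to know how the required observation time grows as the fault shrinks.

Yuan, Nakahira and Tomlin [1] model a fault as a switch in the parameters of an affinely parameterized system. They study global identifiability, following Glover and Willems [2], and give a finite-sample guarantee for sparse faults when $B=C=I$. In that guarantee [1, Theorem 5.5], the sample size is quadratic in the reciprocal of the smallest change. For general $B$ and $C$, they propose to estimate the transfer function and then convert it back to the parameters [1, Appendix C]. This paper determines the worst-case cost of that conversion.

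Previous guarantees for sparse dynamics use full state measurement and also give the power $\varepsilon^{-2}$ [3][4]. The hard instances of Tsiamis and Pappas [5] concern growth with the state dimension rather than the power of $\varepsilon$. Recent work on parametric faults treats input design [6] and detector sample sizes [7] for a given system. It is classical that an identifiable model with singular Fisher information can have slow rates [8][9]. We know of no earlier result on how slow they can be for $s$ faults.

Our upper bounds apply known effective Łojasiewicz inequalities [10] and Bézout's theorem [11]. The same Bézout number, a factorial, counts the solutions of additive inverse eigenvalue problems [12]. The main work is in the lower bounds. The standard source of large exponents is the chain $x_{k-1}=x_k^{d_k}$ [13, Example 1], and we borrow its pattern of successive powers. However, spending one matrix entry on each factor of each power gives only $\prod d_k\le 3^{s/3}$. We obtain a power of any degree from one additional faulty entry, using the fact that an entry multiplies an entire signal.

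The results below assume stability, global identifiability, bounded inputs and Gaussian measurement noise.

**An exact exponent:** If identifiability also holds over $\mathbb C$, then $O(\varepsilon^{-2\cdot s!})$ samples suffice for detection. A non-minimal system with one input and one output needs that many (Theorems 4.2, 5.1 and 5.2).

**Limits for minimal systems:** Under the minimality and identifiability hypotheses of [1], the worst exponent is $s^{(1+o(1))s}$ for detection and $s^{(2+o(1))s}$ for localization (Corollary 5.3). The hard systems are nilpotent and have four inputs, four outputs and $O(s)$ states.

**Process noise:** The lower bounds for minimal systems persist under additional process noise whose covariance is known only to be close to $I$ (Proposition 5.6). Process noise with exactly known covariance, as in [1], is not covered.

### Notations

We write $w=z^{-1}$ for the unit delay and $x^+$ for $x(t+1)$. Norms are Euclidean or spectral unless marked. Positive constants $c,C$, and those hidden in $O(\cdot)$ and $\asymp$, may depend on the system and on $s$, but not on $\varepsilon$, $\delta$ or the fault. A *unit* is an analytic function of $\lambda$ that is nonzero at $\lambda=0$. A polynomial is *multiaffine* if it has degree at most one in each variable.

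## 2 Preliminary – two results on polynomial equations –

**Proposition 2.1** [10, Corollary 6] Let $F:\mathbb R^N\to\mathbb R^{N'}$ be a polynomial map of degree at most $d\ge1$ with nonempty zero set $Z$. On every compact set there is $c>0$ such that
$$\|F(x)\|\ge c\,\operatorname{dist}(x,Z)^{d(6d-3)^{N-1}}.$$

The inequality in [10] is local. This form follows by compactness.

**Proposition 2.2** Let the components of $F:\mathbb C^N\to\mathbb C^{N'}$ be multiaffine, and let $0$ be an isolated zero of $F$. Then $\|F(x)\|\ge c\|x\|^{N!}$ near $0$.

*Proof:* Take $N$ generic linear combinations $g_1,\dots,g_N$ of the components. They are multiaffine and still have an isolated zero at $0$. By the multihomogeneous Bézout theorem [11], its multiplicity $\mu$ is at most $N!$. The local algebra has dimension $\mu$, so each $x_k^\mu$ lies in the ideal of germs generated by the $g_i$. Hence $|x_k|^\mu\le C\|F(x)\|$ near $0$. □

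## 3 Problem description

Consider an $n$-state parameterization
$$\begin{bmatrix}A(\alpha)&B(\alpha)\\ C(\alpha)&0\end{bmatrix}=\Sigma_0+\sum_{k=1}^q\alpha_k\Sigma_k,\qquad \operatorname{rank}\Sigma_k\le1 .$$
The parameter lies in a relatively open subset $\Omega$ of a linear subspace $E\subseteq\mathbb R^q$. Every affine parameterization has this form: use one coordinate per matrix entry, and let $E$ record the relations between entries. A rank-one change, such as that of one edge weight in a graph Laplacian, may also be counted as a single coordinate.

The nominal value is $0$. Admissible values form a compact set $K$ with $0\in K\subset\Omega$. Let $K_s$ consist of the points of $K$ with at most $s$ nonzero coordinates. Define
$$G_\alpha(w)=wC(\alpha)(I-wA(\alpha))^{-1}B(\alpha),\qquad D(\alpha,\alpha')=\sup_{|w|=1}\|G_\alpha(w)-G_{\alpha'}(w)\|.$$
We use the following conditions.

- **(S)** $A(\alpha)$ has spectral radius less than one for all $\alpha\in K$.
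- **(I)** The map $\alpha\mapsto G_\alpha$ is injective on $\Omega$.
- **(M)** $(A,B,C)(\alpha)$ is minimal for all $\alpha\in\Omega$.
- **(C)** The point $0$ is an isolated solution of $G_\alpha=G_0$ in the complex span of $E$.

Under (M), condition (I) is global identifiability in the sense of [1, Definition 2.1]. Condition (C) holds whenever the parameterization is identifiable over $\mathbb C$.

At time $T$, the parameter switches from $0$ to an unknown $\alpha\in K_s$. For $t\ge T$,
$$x(t+1)=A(\alpha)x(t)+B(\alpha)u(t),\qquad y(t)=C(\alpha)x(t)+v(t),\tag{1}$$
where the $v(t)$ are independent $\mathcal N(0,I)$ vectors. The observer knows $T$ and the fixed state $x(T)$. It chooses inputs with $\|u(t)\|\le1$, possibly at random and using past outputs. We consider two questions.

**Detection:** What is the least number $M_{\rm det}(\varepsilon,\delta)\ge1$ of samples that distinguishes $\alpha=0$ from every $\alpha\in K_s$ with $\|\alpha\|_\infty\ge\varepsilon$, with error probability at most $\delta$?

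**Localization:** What is the least number $M_{\rm loc}(\varepsilon,\delta)\ge1$ of samples that produces a set $\hat S$ with
$$\{k:|\alpha_k|\ge\varepsilon\}\subseteq\hat S\subseteq\{k:\alpha_k\ne0\}$$
with probability at least $1-\delta$, for every $\alpha\in K_s$?

The *exponent* of either task is
$$\limsup_{\varepsilon\to0}\ \frac{\log M(\varepsilon,1/8)}{2\log(1/\varepsilon)}.$$
The usual rate $\varepsilon^{-2}$ corresponds to exponent one.

## 4 Identifiability margins of parameterized systems

In this section we determine how close the transfer functions of two different faults can be.

**Theorem 4.1** Under (S) and (I), there is $c>0$ such that, for all $\alpha,\alpha'\in K_s$,
$$D(\alpha,0)\ge c\|\alpha\|^{(6s)^s},\qquad D(\alpha,\alpha')\ge c\|\alpha-\alpha'\|^{(12s)^{2s}}.$$
If (C) also holds, then $D(\alpha,0)\ge c\|\alpha\|^{s!}$.

**Theorem 4.2** For every $s\ge2$ there is a single-input single-output system with $s$ parameters, each added to its own single entry of $A$, with the following properties.

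1. The map $\alpha\mapsto G_\alpha$ is injective on $\mathbb C^s$, and (S) holds on a cube $K$ centered at $0$.
2. An analytic curve $\alpha(\lambda)$ through $0$, with first coordinate $\lambda$, satisfies $D(\alpha(\lambda),0)\asymp|\lambda|^{s!}$.

The system of Theorem 4.2 is not minimal. The next construction is minimal and loses only a lower-order factor.

**Theorem 4.3** Let $d\ge2$ be even and $m\ge2$. Put $s=m+d+2$ and $L=(d+1)^m$. There is a system with four inputs, four outputs, $8(s+1)$ states and $2s$ parameters, each added to its own single entry of $A$, with the following properties.

1. On an open cube $\Omega$ centered at $0$, the matrix $A(\alpha)$ is nilpotent, and (I) and (M) hold.
2. There are analytic curves $\alpha(\lambda),\alpha'(\lambda)$ through $0$, supported on the first and last $s$ coordinates respectively, such that the first coordinate of $\alpha(\lambda)$ is $\lambda$ and
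$$D(\alpha(\lambda),0)\asymp|\lambda|^{L},\qquad D(\alpha(\lambda),\alpha'(\lambda))\asymp|\lambda|^{L^2}.$$

Both constructions use one recursion. Let $m\ge2$ and $d\ge0$. For $k=1,\dots,m$, fix real polynomials
$$P_k(w)=(w-k)^{d_k}Q_k(w),\qquad \deg P_k\le d+k-1,\qquad Q_k(k)Q_k(k-1)\ne0,\tag{2}$$
where $d_1\ge0$ and $d_k\ge1$ for $k\ge2$. For $(a,c)\in\mathbb R^m\times\mathbb R^d$, define
$$W_0=\sum_{j=0}^{d-1}c_jw^j,\qquad W_k=\big((1+a_k)w-k\big)W_{k-1}+a_kP_k .\tag{3}$$
Then $\deg W_k\le d+k-1$. Let $\Pi(a,c)\in\mathbb R^{m+d-1}$ list the coefficients of $w,\dots,w^{m+d-1}$ in $W_m$.

**Lemma 4.4** Near $0$, the set $\{\Pi=0\}$ is an analytic curve $\gamma(\lambda)$ parameterized by $\lambda=a_1$. On this curve, $W_m$ is the constant polynomial
$$W_m=\lambda^{\prod_k(d_k+1)}\cdot\text{unit}.$$
If $d_1\ge1$, then $c_0=\lambda\cdot\text{unit}$ on the curve, and $(\Pi,c_0)$ is injective near $0$.

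**Example 1** Take $m=3$, $d=0$ and $P_k=(w-k)^{k-1}$. Solving $\Pi=0$ with $a_1=\lambda$ gives $a_2=-\lambda+O(\lambda^2)$ and $a_3=-2\lambda^2+O(\lambda^3)$. What remains is
$$W_3=\frac{9a_3^3}{(1+a_3)^2}=-72\lambda^6+O(\lambda^7).$$

The next lemma allows us to build the systems with rank-one parameters. If $A(\alpha)=A_0+\sum_k\alpha_kf_kg_k^T$, we say that $\alpha_k$ *reads* $g_k$ and *writes* $f_k$.

**Lemma 4.5** Suppose that $B$ and $C$ are constant and that the pairs $(f_k,g_k)$ are distinct. Suppose also that the distinct vectors among the $f_k$ are linearly independent, and likewise for the $g_k$. Then $G_\alpha(w^2)$ has a $2n$-state realization in which each $\alpha_k$ is added to its own single entry of the state matrix. Stability, nilpotency and minimality are preserved.

Both lemmas are proved in the Appendix. Replacing $w$ by $w^2$ changes neither $D$ nor identifiability.

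*Proof:* (Theorem 4.1) Write $G_\alpha=N_\alpha/\chi_\alpha$, where $\chi_\alpha=\det(I-wA(\alpha))$ and
$$(N_\alpha)_{ij}=\det\begin{bmatrix}I-wA(\alpha)&wB(\alpha)e_j\\-e_i^TC(\alpha)&0\end{bmatrix}.$$
Each $\alpha_k$ perturbs these matrices by a matrix of rank at most one. Hence $N_\alpha$ and $\chi_\alpha$ are multiaffine in $\alpha$.

Let $F(\alpha,\alpha')$ list the coefficients of $N_\alpha\chi_{\alpha'}-N_{\alpha'}\chi_\alpha$, whose degree in $w$ is at most $2n$. By (S), $|\chi_\alpha(w)|$ is bounded above and away from zero for $\alpha\in K$ and $|w|=1$. Equivalence of norms on polynomials gives, on $K\times K$,
$$D(\alpha,\alpha')\asymp\|F(\alpha,\alpha')\|\asymp\max_{w^{2n+1}=1}\|G_\alpha(w)-G_{\alpha'}(w)\|.\tag{4}$$

Fix supports of size at most $s$ for $\alpha$ and $\alpha'$. Append to $F$ the linear equations expressing $\alpha,\alpha'\in E$. The resulting map has at most $2s$ variables and degree at most $2s$.

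By (I), each of its zeros either lies on the diagonal or lies outside $\Omega\times\Omega$. Zeros of the second kind stay a positive distance from $K\times K$. Thus, for $\alpha,\alpha'\in K$, the distance to the zero set is at least $c\|\alpha-\alpha'\|$. Proposition 2.1 gives the exponent $2s(12s-3)^{2s-1}\le(12s)^{2s}$.

With $\alpha'=0$, the number of variables and the degree are at most $s$. This gives the exponent $(6s)^s$. Under (C), Proposition 2.2 gives the exponent $s!$ near $0$, and (I) and compactness extend the inequality to the rest of $K$ with that support. There are finitely many supports, so the theorem follows. □

*Proof:* (Theorem 4.2) Use (3) with $m=s$, $d=0$ and $P_k=(w-k)^{k-1}$. The parameters are $\alpha=a$.

*Realization.* The states are $p_0,\dots,p_{s-1}$, $\xi_1,\dots,\xi_s$ and $\phi_1,\dots,\phi_{2s^2}$. For a polynomial $P=\sum_jb_jw^j$, write $P[p]=\sum_jb_jp_j$. Define linear forms $R_0=0$ and $R_k=\xi_k-kR_{k-1}$. With $\phi_{2s^2+1}=0$, set
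$$\begin{aligned}
&p_0^+=u+\phi_1,\qquad p_j^+=p_{j-1}\quad(j\ge1),\\
&\xi_k^+=R_{k-1}+a_k\big(R_{k-1}+P_k[p]\big),\\
&\phi_j^+=\phi_{j+1}+\sum_{k:\,2sk=j}R_k,\qquad y=R_s .
\end{aligned}$$
The parameter $a_k$ writes $\xi_k$ and reads $R_{k-1}+P_k[p]$. The read vectors are independent because the $P_k$ have distinct degrees. Hence Lemma 4.5 applies.

At $a=0$ the dependency graph of the states is acyclic, so $A(0)$ is nilpotent. Thus (S) holds on a small cube. Induction on $k$ gives $R_k=wW_kp_0$, and therefore
$$G_a=\frac{w^2W_s}{1-\sum_{k=1}^sw^{2sk+2}W_k}.\tag{5}$$

*Injectivity.* First, $W_s=0$ forces $a=0$, even over $\mathbb C$. Suppose that $W_k=0$. If $a_k=-1$, then $P_k=-kW_{k-1}$, which is impossible by degree. Otherwise, evaluating (3) at $w=k/(1+a_k)$ gives $a_k=0$, and then $W_{k-1}=0$. Downward induction proves the claim.

Now suppose that $G_a=G_{a'}$, and cross-multiply in (5). Each product $W_sW_k'$ or $W_s'W_k$ has degree at most $2s-2$. Terms with different $k$ therefore occupy disjoint ranges of degrees, and
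$$W_s=W_s',\qquad W_sW_k'=W_s'W_k\quad(1\le k\le s).$$
If $W_s=0$, then $a=a'=0$. Otherwise $W_k=W_k'$ for all $k$. Evaluating (3) at $w=0$ then gives $a_k=a_k'$, since $P_k(0)\ne0$.

*The curve.* We have $G_0=0$, and the denominator in (5) tends to $1$ uniformly on the unit circle as $a\to0$. Since $\prod_k(d_k+1)=s!$, Lemma 4.4 finishes the proof. □

*Proof:* (Theorem 4.3) Put
$$U_k(w)=w^d\prod_{j=1}^{k-1}(w-j).$$
Let $J_k$ be the Taylor polynomial of $U_k$ of degree $d-1$ at $w=k$, and set $P_k=U_k-J_k=(w-k)^dQ_k$.

By Taylor's theorem, $Q_k(k)$ and $Q_k(k-1)$ are values of $U_k^{(d)}/d!$ on $(k-1,k]$. All roots of $U_k$ lie in $[0,k-1]$, so these values are nonzero by Rolle's theorem. Thus (2) holds with every $d_k=d$.

*Step 1: a line.* A line has the $s+1$ states $p_0,\dots,p_{d-1},\xi_0,\dots,\xi_m,\eta,\zeta$, in this order. Define $Y_0=\xi_0$ and $Y_k=\xi_k-kY_{k-1}$, and set
$$\begin{aligned}
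&p_0^+=u,\qquad p_j^+=p_{j-1}\quad(j\ge1),\qquad \xi_0^+=p_{d-1}+\sum_{j=0}^{d-1}c_jp_j,\\
&\xi_k^+=Y_{k-1}+a_k\big(Y_{k-1}-J_k[p]\big)\quad(1\le k\le m),\\
&\eta^+=Y_m-\kappa p_1,\qquad \zeta^+=\eta,\qquad y=\zeta .
\end{aligned}$$
Then $Y_k=((1+a_k)w-k)Y_{k-1}-a_kwJ_kp_0$. By induction, $Y_k=(U_{k+1}+wW_k)p_0$. Hence
$$\eta=(H+w^2\Phi)p_0,\qquad H=wU_{m+1},\qquad \Phi=W_m-\kappa .$$

*Step 2: a module.* A module consists of one such line and a reference line in which $a$, $c$ and $\kappa$ are zero. Bars denote the signals of the reference line, which has its own input and output. Introduce one more parameter $\tau$, and add
$$-c_0p_0\ \text{ to }\ \bar p_1^{\,+},\qquad \tau(\eta+p_0)-c_0p_0\ \text{ to }\ \bar\zeta^{+}.$$
A module has the $s$ parameters $(a,c,\kappa,\tau)$. In the reference line, $\bar p_0$ feeds only $\bar p_1$, so $\bar\eta=H(\bar p_0-c_0p_0)$. The transfer functions are
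$$u\to y:\ w^2(H+w^2\Phi),\qquad u\to\bar y:\ w^2\big[(\tau-c_0)(1+H)+w^2\tau\Phi\big].\tag{6}$$
Those from $\bar u$ do not depend on the parameters.

*Step 3: two modules.* Take two modules, marked by superscripts $(1)$ and $(2)$. Add
$$(\kappa^{(1)}+\tau^{(2)})\,p_1^{(1)}\ \text{ to }\ \bar\zeta^{(2)+},\qquad \kappa^{(2)}p_1^{(2)}\ \text{ to }\ \bar\zeta^{(1)+}.$$
No state reads $\bar\zeta^{(1)}$ or $\bar\zeta^{(2)}$. The only new transfer functions are therefore
$$u^{(1)}\to\bar y^{(2)}:\ w^3(\kappa^{(1)}+\tau^{(2)}),\qquad u^{(2)}\to\bar y^{(1)}:\ w^3\kappa^{(2)}.\tag{7}$$

Every parameter has rank one, as the table shows. States belong to the parameter's own module unless marked.

| parameter | reads | writes |
|---|---|---|
| $a_k$ | $Y_{k-1}-J_k[p]$ | $\xi_k$ |
| $c_0$ | $p_0$ | $\xi_0-\bar p_1-\bar\zeta$ |
| $c_j$, $j\ge1$ | $p_j$ | $\xi_0$ |
| $\kappa$ | $p_1$ | $-\eta+\bar\zeta^{(\text{other module})}$ |
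| $\tau^{(1)}$ | $\eta+p_0$ | $\bar\zeta$ |
| $\tau^{(2)}$ | $\eta+p_0+p_1^{(1)}$ | $\bar\zeta$ |

The distinct read vectors are independent, because their last states in the order of Step 1 are different. The write vectors of $c_0$ and $\kappa$ contain $\bar p_1$ and $\eta$, which occur in no other write vector. The remaining write vectors are coordinate vectors. Thus Lemma 4.5 applies and gives $8(s+1)$ states. We verify the other properties before this doubling.

*Step 4: nilpotency and minimality.* Group the states of the four lines by position, forming $s+1$ levels of dimension four. Each level reads only earlier levels, so $A$ is nilpotent.

The block from one level to the next is triangular. Its diagonal entries are among $1$, $1+c_{d-1}$ and $1+a_k$, so it is invertible when all parameters lie in $(-1,1)$. The input enters the first level through the identity, and the output is the last level. Hence $[B,AB,\dots,A^sB]$ is block triangular with invertible diagonal blocks. The same holds for the observability matrix with its block rows reversed. This proves (M).

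*Step 5: identifiability.* Consider a module whose $\kappa$ is known. The first function in (6) determines $\Phi$, and hence $\Pi(a,c)$. Since $H(0)=0$, the second determines $\tau-c_0$ and then $\tau\Phi$. On a sufficiently small cube there are two cases.

- If $\Phi\ne0$, we recover $\tau$, then $c_0$, and then $(a,c)$ by Lemma 4.4.
- If $\Phi=0$, then $(a,c)=\gamma(\lambda)$ and $\kappa=\lambda^L\cdot\text{unit}$. Since $L$ is odd, this function is strictly monotone near $0$. We recover $\lambda$, then $(a,c)$, and then $\tau$.

By (7), $\kappa^{(2)}$ is known, so module 2 is determined. In particular, $\tau^{(2)}$ is known. Then (7) gives $\kappa^{(1)}$, so module 1 is determined. This proves (I).

*Step 6: the curves.* Let $\theta(\lambda)$ be the module parameter with $(a,c)=\gamma(\lambda)$, $\kappa=W_m$ and $\tau=c_0$. Both functions in (6) then equal their nominal values. By Lemma 4.4,
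$$\kappa(\lambda)=\lambda^L\cdot\text{unit},\qquad \tau(\lambda)=\lambda\cdot\text{unit}.$$
The equation $\tau(\lambda')=\kappa(\lambda)$ has an analytic solution $\lambda'=\lambda^L\cdot\text{unit}$. Set
$$\alpha(\lambda)=(\theta(\lambda),0),\qquad \alpha'(\lambda)=(0,\theta(\lambda')).$$
Only the functions in (7) can differ from nominal. They equal $(w^3\kappa(\lambda),0)$ at $\alpha(\lambda)$ and $(w^3\kappa(\lambda),w^3\kappa(\lambda'))$ at $\alpha'(\lambda)$. Consequently,
$$D(\alpha,0)=|\kappa(\lambda)|\asymp|\lambda|^L,\qquad D(\alpha,\alpha')=|\kappa(\lambda')|\asymp|\lambda|^{L^2}.\qquad\square$$

## 5 Switched systems identification

### 5.1 Performance limits – measurement noise –

Throughout, $0<\varepsilon<1$ and $0<\delta\le1/8$.

**Theorem 5.1** Under (S) and (I),
$$M_{\rm det}\le C\varepsilon^{-2(6s)^s}\log\tfrac1\delta,\qquad M_{\rm loc}\le C\varepsilon^{-2(12s)^{2s}}\log\tfrac1\delta .$$
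If (C) also holds, then $M_{\rm det}\le C\varepsilon^{-2\cdot s!}\log\frac1\delta$.

**Theorem 5.2** The following hold for all sufficiently small $\varepsilon$.

(i) The system of Theorem 4.2 has $M_{\rm det}\asymp\varepsilon^{-2\cdot s!}\log\frac1\delta$.

(ii) The system of Theorem 4.3, with $K\subset\Omega$ a closed cube centered at $0$, has
$$M_{\rm det}\ge c\,\varepsilon^{-2L}\log\tfrac1\delta,\qquad M_{\rm loc}\ge c\,\varepsilon^{-2L^2}\log\tfrac1\delta .$$

(iii) For another nominal point of the system in (ii), recovering the exact support of an $s$-sparse fault needs at least $c\,\varepsilon^{-2L}\log\frac1\delta$ samples, even if every nonzero change is known to have magnitude at least $\varepsilon$.

**Corollary 5.3** Over all systems satisfying (S), (I) and (M), the supremum of the detection exponent is $s^{(1+o(1))s}$, and that of the localization exponent is $s^{(2+o(1))s}$. Over all systems satisfying (S), (I) and (C), the largest detection exponent is exactly $s!$ for every $s\ge2$.

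**Remark 1** Part (iii) has the form of the guarantee in [1, Theorem 5.5]: support recovery given a smallest change. In model (1), no bound polynomial in $1/\varepsilon$ with a degree independent of $s$ can hold for all minimal identifiable systems. This remains true if the prefactor depends arbitrarily on the system.

The proofs use two standard statistical facts, whose proofs are in the Appendix.

**Lemma 5.4** Assume (S), and let $0<h\le1$. With $Ch^{-2}\log\frac1\delta$ samples, one can produce $\hat\alpha\in K_s$ such that $D(\hat\alpha,\alpha)<h$ with probability at least $1-\delta$, for every $\alpha\in K_s$.

**Lemma 5.5** Assume (S). If $\alpha,\alpha'\in K$ are sufficiently close, then distinguishing them with both error probabilities at most $\delta$ requires at least $\frac16D(\alpha,\alpha')^{-2}\log\frac1\delta$ samples.

*Proof:* (Theorem 5.1) Let $\ell$ and $c\le1$ be the relevant exponent and constant of Theorem 4.1. For detection, apply Lemma 5.4 with $h=c\varepsilon^\ell/2$, and declare a fault if $D(\hat\alpha,0)\ge h$.

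For localization, take $h=c(\varepsilon/2)^\ell$. Then $\|\hat\alpha-\alpha\|_\infty<\varepsilon/2$ with probability at least $1-\delta$. Output $\hat S=\{k:|\hat\alpha_k|\ge\varepsilon/2\}$. □

*Proof:* (Theorem 5.2) For detection, apply Lemma 5.5 to $\alpha(\varepsilon)$ and $0$. The upper bound in (i) is Theorem 5.1.

For localization, apply Lemma 5.5 to $\alpha(\varepsilon)$ and $\alpha'(\varepsilon)$. A correct answer contains the first coordinate in the former case and omits it in the latter.

For (iii), choose a nominal point $\nu\in K$ whose nonzero coordinates are exactly $2,\dots,s$. The points $0$ and $\alpha(\varepsilon)$ represent the faults $-\nu$ and $\alpha(\varepsilon)-\nu$. For small $\varepsilon$, their supports are $\{2,\dots,s\}$ and $\{1,\dots,s\}$, and all their nonzero coordinates have magnitude at least $\varepsilon$. Lemma 5.5 applies again. □

*Proof:* (Corollary 5.3) In Theorem 4.3, take an even $d=s/\log s+O(1)$ and $m=s-d-2$. Then
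$$\log L=s\log s-s\log\log s-O(s).$$
The logarithms of the upper bounds on the exponents in Theorem 5.1 are $s\log s+O(s)$ and $2s\log s+O(s)$. Together with Theorem 5.2(ii), this proves the first statement. The second follows from Theorems 5.1 and 5.2(i). □

### 5.2 Performance limits – process noise –

**Proposition 5.6** Add independent $\mathcal N(0,\Lambda)$ noise to the state equation in (1). Fix $\iota>0$, and require procedures to succeed for every covariance with $\|\Lambda-I\|\le\iota$. Then the lower bounds in Theorem 5.2(ii) and (iii) still hold.

*Proof:* Let $\alpha,\alpha'\to0$ be one of the pairs used above, and write $D=D(\alpha,\alpha')$. Primes denote matrices at $\alpha'$. Let $\mathcal O$ and $\mathcal C$ be the observability and controllability matrices. By (M), they have uniformly bounded left and right inverses, respectively, near $0$. Put $S=(\mathcal O')^\dagger\mathcal O$, so that $S\to I$.

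Corresponding Markov parameters differ by at most $D$. Hence
$$S\mathcal C=\mathcal C'+O(D),\qquad SA\mathcal C=A'\mathcal C'+O(D),\qquad C\mathcal C=C'\mathcal C'+O(D).$$
It follows that
$$(SAS^{-1},SB,CS^{-1})=(A',B',C')+O(D).$$

Let $e(t)$ be independent standard Gaussian vectors. Use process noise $e$ under $\alpha$ and $Se$ under $\alpha'$. Both covariances are admissible for small $\varepsilon$. The two transfer functions from $(u,e)$ to $y$ differ by $O(D)$ on the unit circle.

Reveal $e$ to the observer, which can only help. The proof of Lemma 5.5 now applies with input $(u,e)$, whose expected energy per step is at most $1+n$. □

## 6 Discussions

The experiments in [1, Appendix D] suggest that the number of faults matters more than the dimension. In model (1), this is true of the power of $\varepsilon$, although the constants depend on the system. The dependence on the number of faults, however, is factorial. Five simultaneous faults in an identifiable system can require on the order of $\varepsilon^{-240}$ samples.

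The examples are worst cases with singular Fisher information. If the derivative of $\alpha\mapsto G_\alpha$ is injective at the nominal point, then (I) and compactness give $D(\alpha,0)\ge c\|\alpha\|$, and the detection exponent is at most one. A sensor placement should therefore be checked for this rank condition as well as for identifiability.

Two questions remain open. We do not know whether a minimal system can attain $s!$ exactly. We also do not know the worst exponent when every state receives process noise of exactly known covariance, because the noise spectrum then carries additional information.

## A Proofs

*Proof:* (Lemma 4.4) We first show that $(\Pi,a_1)$ has an invertible derivative at $0$. In a direction $(\dot a,\dot c)$, the linearization of (3) is
$$V_0=\sum_j\dot c_jw^j,\qquad V_k=(w-k)V_{k-1}+\dot a_kP_k .$$
Suppose that $V_m$ is constant and $\dot a_1=0$. Then $V_k(k)=\dot a_kP_k(k)=0$ for every $k\ge1$. In particular, $V_m=0$.

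If $V_k=0$ and $k\ge2$, then $V_{k-1}=-\dot a_k(w-k)^{d_k-1}Q_k$. Evaluating at $k-1$ gives $\dot a_k=0$, and so $V_{k-1}=0$. At the end, $V_1=(w-1)V_0=0$, so $\dot c=0$. The analytic inverse function theorem now provides the curve $\gamma(\lambda)$.

Work on this curve, where every $a_k$ is $O(\lambda)$. Put $\rho_k=k/(1+a_k)$. Since $\rho_k-k=-ka_k/(1+a_k)$ and $Q_k(k)\ne0$,
$$W_k(\rho_k)=a_kP_k(\rho_k)=a_k^{d_k+1}\cdot\text{unit}.\tag{8}$$

We claim that $W_k$ equals $a_k^{d_k+1}$ times a polynomial with coefficients analytic in $\lambda$. For $k=m$, this follows from (8), because $W_m$ is constant.

Suppose that the claim holds for $k$ and that $d_k\ge1$. Then $W_k-a_kP_k=a_k(-P_k+O(\lambda))$. Polynomial division by $(1+a_k)w-k$, whose leading coefficient is a unit, gives
$$W_{k-1}=a_k\big(-(w-k)^{d_k-1}Q_k+O(\lambda)\big),\tag{9}$$
with analytic coefficients inside the parentheses.

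For $k\ge2$, evaluate (9) at $\rho_{k-1}=k-1+O(\lambda)$ and compare with (8). Since $Q_k(k-1)\ne0$,
$$a_k=a_{k-1}^{d_{k-1}+1}\cdot\text{unit}.\tag{10}$$
Equations (9) and (10) prove the claim for $k-1$. Thus (10) holds for all $k\ge2$. Iterating it in (8), starting from $k=m$, gives the formula for $W_m$.

Finally, suppose that $d_1\ge1$. Then (9) also holds for $k=1$. Its value at $w=0$ gives $c_0=\lambda\cdot\text{unit}$, since $Q_1(0)\ne0$. The kernel of the derivative of $\Pi$ at $0$ is spanned by $\gamma'(0)$, on which the derivative of $c_0$ is nonzero. Hence $(\Pi,c_0)$ is a local diffeomorphism. □

*Proof:* (Lemma 4.5) Choose an invertible $X$ with every $f_k$ among its columns, and an invertible $V$ with every $g_k^T$ among its rows. Consider
$$x_1^+=X^{-1}A(\alpha)V^{-1}x_2+X^{-1}Bu,\qquad x_2^+=VXx_1,\qquad y=CV^{-1}x_2 .$$
Each $X^{-1}f_kg_k^TV^{-1}$ has a single nonzero entry, equal to one, and these entries are in distinct positions. In the coordinates $(Xx_1,V^{-1}x_2)$, the system matrices are
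$$\begin{bmatrix}0&A\\I&0\end{bmatrix},\qquad\begin{bmatrix}B\\0\end{bmatrix},\qquad\begin{bmatrix}0&C\end{bmatrix}.$$
The transfer function is $G_\alpha(w^2)$. The square of the state matrix is $\operatorname{diag}(A,A)$, so stability and nilpotency are preserved. Up to a permutation, the controllability and observability matrices each consist of two diagonal copies of the original ones. Minimality is therefore preserved too. □

*Proof:* (Lemma 5.4) By (S) and compactness, $\|A(\alpha)^t\|\le C\rho^t$ on $K$ for some $\rho<1$. Put $N=2n+1$. For each input coordinate in turn, apply a unit impulse every $N$ steps for $n_0$ periods. Average the outputs at each of the $N$ phases.

The states remain bounded and the transients are summable. Each average therefore equals the steady periodic response, plus a bias $O(1/n_0)$, plus Gaussian noise of covariance $I/n_0$. A discrete Fourier transform estimates $G_\alpha$ at all $N$-th roots of unity. With probability at least $1-\delta$, its error is at most $C\sqrt{\log(1/\delta)/n_0}$.

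Let $\hat\alpha\in K_s$ minimize the largest discrepancy from these estimates. The triangle inequality and (4) give
$$D(\hat\alpha,\alpha)\le C\sqrt{\log(1/\delta)/n_0}.$$
Take $n_0$ to be a sufficiently large multiple of $h^{-2}\log(1/\delta)$. □

*Proof:* (Lemma 5.5) Let $\mathbb P_\alpha$ be the law of an experiment with $M$ samples. Let $\mu_\alpha(t)$ be the noiseless output at parameter $\alpha$ for the inputs actually applied. The input rule is the same under both hypotheses, so the chain rule for relative entropy gives
$$\mathrm{KL}(\mathbb P_\alpha\|\mathbb P_{\alpha'})=\tfrac12\,\mathbb E_\alpha\sum_t\|\mu_\alpha(t)-\mu_{\alpha'}(t)\|^2 .$$

By Parseval's identity, the difference of the forced responses has energy at most $MD(\alpha,\alpha')^2$ for every admissible input sequence. For the free responses, use uniform exponential stability and
$$A^t-A'^t=\sum_{i<t}A^i(A-A')A'^{\,t-1-i}.$$
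Their difference has energy at most $C\|\alpha-\alpha'\|^2$. Hence
$$\mathrm{KL}(\mathbb P_\alpha\|\mathbb P_{\alpha'})\le MD(\alpha,\alpha')^2+C\|\alpha-\alpha'\|^2 .$$

By the Bretagnolle–Huber inequality [14, Chapter 2], the two error probabilities of any test sum to at least $\frac12e^{-\mathrm{KL}}$. Therefore
$$\mathrm{KL}\ge\log\tfrac1{4\delta}\ge\tfrac13\log\tfrac1\delta .$$
The lemma follows once $C\|\alpha-\alpha'\|^2\le\frac16\log8$. □
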